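# Which Approximations to Least Squares Still Learn? A Rigidity Theorem under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive least squares is often made affordable by replacing its Gram matrix $S$ with a simpler matrix $M(S)$. This paper asks which replacements still converge for every bounded, persistently exciting regressor sequence. We consider $n\ge3$ parameters and maps $M$ that are continuous and homogeneous of degree one. Such a map is called regular if $M(S)$ is positive definite for all $S\neq0$.

The main theorem is that a regular map can have this convergence property only if there is one fixed matrix $B>0$ such that $M(S)$ acts as a multiple of $B$ on the null space of every $S$. Otherwise some open loop, persistently exciting input makes the estimate diverge almost surely, whatever the step size constant. Conversely, for Lipschitz $M$ the condition is sufficient once a large enough multiple of $(\operatorname{tr}S)B$ is added.

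It follows that a regular map with the convergence property needs at least $n+1$ linear statistics of $S$ to be anything but a gradient scheme. A rank-one algorithm attains this number. The diagonal, block diagonal, tapered and Kronecker approximations can all diverge. In functional learning, the diagonalized algorithm diverges along some slowly varying, persistently exciting trajectory for every family of three or more linearly independent analytic interpolation functions, including Gaussians of any width.

## 1 Introduction

Least squares is attractive for functional learning because one checkable condition on the data, persistence of excitation, ensures convergence. Perkins, Mareels and Moore [1] exploit this for the signal model

$$y_k=\Phi_k'\Theta(x_k)+w_k,\qquad \Theta(x)=\sum_iK_i(x)q_i. \tag{1.1}$$

Here the $K_i$ are interpolation functions and $x_k$ is a trajectory in the function input space. The model is a linear regression with regressor $\varphi_k=K(x_k)\otimes\Phi_k$. No stationarity is asked of the trajectory, which matters in applications such as gain scheduling.

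The drawback is cost. Fine resolution needs many parameters, and the Gram matrix $S_k$ of the regressors has quadratically many entries. For this reason [1, Section 4.4, Remark 4] proposes keeping only a diagonal or tridiagonal part of the matrix recursion. The proposal is supported there by simulation, and its theory is left open. Related economies are now widespread, among them decoupled Kalman filters [2], diagonal information matrices [3], Kronecker factorizations [4] and low-rank sketches [5].

We therefore study the whole family of recursions

$$\hat Q_k=\hat Q_{k-1}+M(S_k)^{-1}\varphi_k\,(y_k-\varphi_k'\hat Q_{k-1}),\qquad S_k=S_{k-1}+\varphi_k\varphi_k'. \tag{1.2}$$

The choice $M(S)=S$ is least squares, and $M(S)=(\operatorname{tr}S)I$ is the stochastic gradient algorithm. Both converge under persistent excitation. The question is what lies between them.

Earlier work treats either stationary data or individual algorithms. For stationary data, the averaged differential equation of Ljung [6] is stable for every fixed positive definite gain, so it does not distinguish one approximation from another. Vural, Ilhan and Kozat [7] give sufficient conditions for the decoupled filter. These assume a bounded covariance and artificial process noise that dominates the decoupling error. Luo et al. [5] prove regret bounds for a sketched Newton method.

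On the negative side, divergence is known for signed regressor LMS [8] and for several filters with time-varying matrix step sizes [9], and Adam can fail to converge [10]. We know of no earlier necessary condition for the class (1.2).

Our results are for $n\geq 3$ parameters and continuous maps $M$ that are homogeneous of degree one. Call $M$ *safe* if (1.2) converges for all bounded, persistently exciting regressors, and *regular* if $M(S)>0$ for all nonzero $S\ge0$.

1. **Rigidity** (Theorem 4.1). If a regular $M$ is safe, there is a fixed $B>0$ such that $M(S)\theta$ is a multiple of $B\theta$ whenever $S\theta=0$. If a Lipschitz $M$ has this property, then $M(S)+c(\operatorname{tr}S)B$ is safe for all large $c$.

2. **Storage** (Corollary 4.4). A safe regular $M$ that is not of the form $\rho(S)B$, with $\rho$ scalar, needs at least $n+1$ linear statistics of $S$, and this number suffices. Such a map can be computed from a pattern of entries containing the diagonal if and only if the pattern contains a complete row.

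3. **Standard approximations** (Corollary 3.3 and Theorem 4.2). Diagonal, block diagonal, tapered and Kronecker gains can diverge at every step size. Nyström and frequent directions gains converge after addition of any positive multiple of $(\operatorname{tr}S)I$.

4. **Functional learning** (Theorem 5.1). The diagonalized algorithm of [1] can diverge for every linearly independent analytic family $K_1,\dots,K_n$, even when $x_k$ moves arbitrarily slowly.

The first main idea is that regressors orthogonal to the present error change the gain without changing the error. We alternate two such phases with two phases in which the error moves and the gain is almost constant. The error returns to its original direction with a different length. If the cycle shortens it to first order, the reversed cycle lengthens it. This reasoning is borrowed from Carnot's cycle and Carathéodory's treatment of the second law [11].

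The second idea is that, when no such cycle exists, $M$ induces a map of projective space that takes lines to lines. The fundamental theorem of projective geometry then produces $B$.

Section 2 gives definitions and two lemmas. The cycle is constructed in Section 3, and the structure of safe gains is derived in Section 4. Section 5 returns to interpolation functions, and Section 6 concludes.

## 2 Preliminary Definitions and Theorems

### 2.1 Signal Model and Gain Maps

A prime denotes transposition, $e_i$ is the $i$th unit vector, and $\Pi_\theta$ is the orthogonal projection onto $\theta^\perp$. The cone of symmetric positive semidefinite $n\times n$ matrices is $\mathcal P$. The letter $C$ denotes finite positive constants that may change from line to line.

The measurements are $y_k=\varphi_k'Q+w_k$, where the $w_k$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The initial values $\hat Q_0$ and $S_0>0$ are nonrandom. With $M_k=M(S_k)$, the error $\theta_k=\hat Q_k-Q$ obeys

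$$\theta_k=\theta_{k-1}-M_k^{-1}\varphi_k(z_k-w_k),\qquad z_k=\varphi_k'\theta_{k-1}. \tag{2.1}$$

**Definition 2.1** *The sequence $\varphi_k$ is persistently exciting if there are $N$, $b$ and $\alpha>0$ such that*

$$|\varphi_k|\le b,\qquad \sum_{k=j+1}^{j+N}\varphi_k\varphi_k'\ge\alpha I\qquad\text{for all }j\ge0. \tag{2.2}$$

In this case $r_k=\operatorname{tr}S_k$ satisfies $k/C\le r_k\le Ck$.

**Definition 2.2** *A gain map is a continuous map $M:\mathcal P\to\mathcal P$ with $M(tS)=tM(S)$ for $t\ge0$, and $M(S)>0$ for $S>0$. It is regular if $M(S)>0$ for all $S\ne0$. It is a gradient gain if $M(S)=\rho(S)B$ for a scalar function $\rho$ and a fixed $B>0$.*

Adding $\varepsilon(\operatorname{tr}S)I$ makes any gain map regular. A step size $\mu>0$ is included by replacing $M$ with $M/\mu$.

**Definition 2.3** *A gain map is safe if $\theta_k\to0$ a.s. for every nonrandom persistently exciting sequence and all $Q,\hat Q_0,S_0$. It is divergent if there are a nonrandom persistently exciting sequence and $\delta>0$ such that, for all $Q,\hat Q_0,S_0$, almost surely $|\theta_k|\ge k^\delta$ for all large $k$.*

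Least squares is safe; see, for example, [12].

### 2.2 Divergence from an Averaged Equation

A *schedule* is a $T$-periodic, piecewise constant function $R(\tau)$, with finitely many pieces per period and positive definite values. With it we associate

$$\Sigma(\tau)=\int_0^\infty e^{-s}R(\tau-s)\,ds,\qquad \dot v=-M(\Sigma(\tau))^{-1}R(\tau)\,v. \tag{2.3}$$

Thus $\Sigma$ is the periodic solution of $\dot\Sigma=R-\Sigma$. Let $X$ be the transition matrix of (2.3) over $[0,T]$. The schedule is *unstable* if the spectral radius of $X$ exceeds one. Since $X$ depends continuously on the values of $R$, instability survives small changes in those values.

For a compact set $\mathcal K$ spanning $\mathbb R^n$, let $\mathcal C(\mathcal K)$ be the convex hull of $\{\varphi\varphi':\varphi\in\mathcal K\}$.

**Lemma 2.1** *If $M$ has an unstable schedule with values in $\mathcal C(\mathcal K)$, then $M$ is divergent, with regressors in $\mathcal K$.*

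**Proof** After a small perturbation, each value of $R$ is the average of $\varphi\varphi'$ over a list of $N$ vectors in $\mathcal K$, with a common $N$. Divide time into blocks of length $N$. In the block starting at time $k$, use the list belonging to $R(\log k)$. Each list spans $\mathbb R^n$, so the sequence is persistently exciting.

*Averaging.* The function $R(\log t)$ switches $O(\log k)$ times on $[1,k]$. Hence

$$S_k=\int_0^kR(\log t)\,dt+O(\log k)=k\Sigma(\log k)+O(\log k).$$

As $\Sigma$ stays in a compact set of positive definite matrices, $kM_k^{-1}=M(\Sigma(\log k))^{-1}+o(1)$. The transition matrix of (2.1) over the block starting at $k$ is therefore

$$I-\frac Nk\left[M(\Sigma(\log k))^{-1}R(\log k)+o(1)\right].$$

These are Euler steps for (2.3) in the time $\tau=\log k$, with mesh tending to zero. Put $k_j=N\lceil e^{jT}/N\rceil$. The transition matrices $X_j$ from $k_j$ to $k_{j+1}$ then converge to $X$.

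*Growth.* Choose $\rho>1$ below the spectral radius of $X$ and different from the modulus of every eigenvalue. Split $v=v_++v_-$ along the invariant subspaces for eigenvalues of modulus above and below $\rho$. In suitable norms, for some $\eta>0$,

$$|Xv_+|\ge(\rho+\eta)|v_+|,\qquad |Xv_-|\le(\rho-\eta)|v_-|.$$

For large $j$, the matrix $X_j$ thus preserves the cone $|v_-|\le|v_+|$, and on this cone multiplies $|v_+|$ by at least $\rho$. Consequently $Y_j=X_{j-1}\cdots X_J$ satisfies $\|Y_j\|\ge\rho^j/C$ for any fixed large $J$.

*Noise.* The vector $\theta_{k_J}$ is Gaussian. For $k$ in the last block before $k_J$, the coefficient of $w_k$ in this vector is $k_J^{-1}[M(\Sigma(0))^{-1}+o(1)]\varphi_k$. These coefficients span $\mathbb R^n$ for large $J$, so the covariance is nonsingular.

Choose a unit vector $a_j$ with $|Y_j'a_j|=\|Y_j\|$. Later noise is independent of $\theta_{k_J}$, so $\operatorname{Var}(a_j'\theta_{k_j})\ge\rho^{2j}/C$. The bound on a Gaussian density gives

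$$\Pr\left(|\theta_{k_j}|\le\rho^{j/2}\right)\le C\rho^{-j/2}.$$

By the Borel–Cantelli lemma, $|\theta_{k_j}|>\rho^{j/2}$ eventually, almost surely.

For $k_{j-1}<k\le k_j$, write $\theta_{k_j}=Y\theta_k+\xi_k$. Here $\|Y\|\le C$, and $\xi_k$ is a centred Gaussian vector with covariance $O(1/k)$. Almost surely $|\xi_k|\le1$ eventually, and then $|\theta_k|\ge(\rho^{j/2}-1)/C$. This proves the lemma with $\delta=(\log\rho)/(3T)$. □

**Remarks:**

1. The proof needs only that the gain vector is nonrandom and equals $M(S_k)^{-1}\varphi_k+o(1/k)$. This covers the covariance form of the diagonal algorithm,
$$P_k=\operatorname{diag}\left[P_{k-1}-\frac{P_{k-1}\varphi_k\varphi_k'P_{k-1}}{1+\varphi_k'P_{k-1}\varphi_k}\right].$$
Indeed, the $i$th entry of $P_k^{-1}$ has increment $\varphi_{k,i}^2/(1+\sum_{l\ne i}P_{k-1,ll}\varphi_{k,l}^2)$. Under (2.2) this gives $P_k=O(1/k)$, and then $P_k^{-1}=\operatorname{diag}S_k+O(\log k)$.

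2. The regressors depend on $M$ and $\mathcal K$ alone. They use no knowledge of $Q$, the noise or the estimates.

### 2.3 Convergence from a Lyapunov Function

Our convergence results allow feedback. In them, $\varphi_k$ and $M_k$ may be $\mathcal F_{k-1}$-measurable, where $w_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Condition (2.2) is then assumed with nonrandom constants.

We use the Robbins–Siegmund theorem [13] in the following form. Suppose $W_k\ge0$ is adapted, $c_k\ge0$ is $\mathcal F_{k-1}$-measurable, and

$$E[W_k\mid\mathcal F_{k-1}]\le(1+a_k)W_{k-1}+a_k-c_k$$

for a summable sequence $a_k\geq0$. Then, almost surely, $W_k$ has a finite limit and $\sum c_k<\infty$.

**Lemma 2.2** *Consider (2.1) under (2.2), with $\|M_k^{-1}\|\le C/k$. Suppose an adapted sequence satisfies $|\theta_k|^2/C\le W_k\le C|\theta_k|^2$ and*

$$E[W_k\mid\mathcal F_{k-1}]\le W_{k-1}-\frac{z_k^2}{Ck}+\frac{C(1+W_{k-1})}{k^2}. \tag{2.4}$$

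*Then $\theta_k\to0$ a.s.*

**Proof** Almost surely $W_k$ converges and $\sum z_k^2/k<\infty$. In particular $\theta_k$ is bounded, so $|\theta_k-\theta_{k-1}|=O((1+|w_k|)/k)$. By (2.2),

$$\alpha|\theta_j|^2\le\sum_{k=j+1}^{j+N}(\varphi_k'\theta_j)^2\le2\sum_{k=j+1}^{j+N}z_k^2+O(j^{-2})\sum_{k=j+1}^{j+N}(1+w_k^2).$$

Dividing by $j$ and summing gives $\sum|\theta_j|^2/j<\infty$. Thus $\liminf W_j=0$, and the limit of $W_j$ is zero. □

## 3 Divergence via a Four-Phase Cycle

### 3.1 The Cycle

**Theorem 3.1** *Let $R_1,R_2\in\mathcal C(\mathcal K)$ both have null space spanned by $\theta\ne0$. Let the gain map $M$ be positive definite on the segment $[R_1,R_2]$, and put*

$$\ell_i(v)=\frac{\theta'M(R_i)v}{\theta'M(R_i)\theta},\qquad i=1,2.$$

*Suppose there are $R_i^\nu\in\mathcal C(\mathcal K)$ and $\theta^\nu=\theta+\delta_\nu u$, with $0<\delta_\nu\to0$, such that $R_i^\nu\to R_i$ and $R_i^\nu\theta^\nu=0$. If $\ell_1(u)\ne\ell_2(u)$, then $M$ has an unstable schedule with values in $\mathcal C(\mathcal K)$.*

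**Proof** Exchanging the indices if necessary, assume $\ell_2(u)>\ell_1(u)$. Choose a compact convex neighbourhood $\mathcal U$ of the segment in $\mathcal P$, and $a>0$, such that $aI\le M\le a^{-1}I$ on $\mathcal U$. For large $\nu$, the four matrices $R_i,R_i^\nu$ lie in the interior of $\mathcal U$ relative to $\mathcal P$ and have rank $n-1$. After reducing $a$, their nonzero eigenvalues are at least $a$.

*One phase.* Let $R$ be one of the four matrices and let $\Sigma_0\in\mathcal U$. Consider

$$\Sigma(\tau)=R+e^{-\tau}(\Sigma_0-R),\qquad\dot v=-M(\Sigma)^{-1}Rv.$$

We have

$$\frac d{d\tau}v'Rv=-2v'RM(\Sigma)^{-1}Rv\le-2a^2\,v'Rv.$$

Therefore, uniformly in $\Sigma_0$ and $\nu$,

$$|Rv(\tau)|\le Ce^{-a^2\tau}|Rv(0)|. \tag{3.1}$$

So the transition matrix converges uniformly as $\tau\to\infty$. Its limit $\Lambda(\Sigma_0,R)$ is continuous in $\Sigma_0$. It maps into the null space of $R$ and fixes every vector of that null space.

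*Four phases.* Let $R(\tau)$ take the values $R_1^\nu,R_2^\nu,R_2,R_1$ in turn, each for time $T/4$. As $T\to\infty$, the value of $\Sigma$ at the start of each phase tends to the preceding value of $R$. The transition matrix of (2.3) over one period therefore tends to

$$X^\nu=\Lambda(R_2,R_1)\,\Lambda(R_2^\nu,R_2)\,\Lambda(R_1^\nu,R_2^\nu)\,\Lambda(R_1,R_1^\nu).$$

We follow $\theta$ through these factors. All $o(\cdot)$ terms refer to $\nu\to\infty$.

In the first phase, $v(0)=\theta$ and $v(\infty)=c_1\theta^\nu$ for some scalar $c_1$. Since $|R_1^\nu\theta|=O(\delta_\nu)$, (3.1) gives $\int_0^\infty|R_1^\nu v|\,d\tau=O(\delta_\nu)$. Throughout this phase $\Sigma\in[R_1,R_1^\nu]$, so $M(R_1)M(\Sigma)^{-1}=I+o(1)$ uniformly. Also $\theta'R_1^\nu v=-\delta_\nu u'R_1^\nu v$. Hence

$$\frac d{d\tau}\theta'M(R_1)v=-\theta'(I+o(1))R_1^\nu v=o(1)\,|R_1^\nu v|.$$

Integration gives $\ell_1(c_1\theta^\nu)=1+o(\delta_\nu)$, that is,

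$$c_1=1-\delta_\nu\ell_1(u)+o(\delta_\nu).$$

The second phase fixes $\theta^\nu$.

The third phase sends $\theta^\nu$ to $c_2\theta$ for some scalar $c_2$. Here $|R_2\theta^\nu|=O(\delta_\nu)$, $\theta'R_2=0$, and $\Sigma\in[R_2^\nu,R_2]$. The same calculation shows that $\ell_2(v)$ changes by $o(\delta_\nu)$, so

$$c_2=1+\delta_\nu\ell_2(u)+o(\delta_\nu).$$

The fourth phase fixes $\theta$. Thus $\theta$ is an eigenvector of $X^\nu$ with eigenvalue

$$c_1c_2=1+\delta_\nu\left[\ell_2(u)-\ell_1(u)\right]+o(\delta_\nu). \tag{3.2}$$

*Restoring excitation.* Fix $\nu$ so that (3.2) exceeds one. Then fix $T$ so large that the transition matrix over a period has spectral radius above one. Since $\mathcal K$ spans $\mathbb R^n$, there is $R_0>0$ in $\mathcal C(\mathcal K)$. Replace each of the four values $R$ by $(1-\eta)R+\eta R_0$. For small $\eta>0$ these stay in $\mathcal U$, and by continuity they form an unstable schedule. □

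For unrestricted regressors the hypothesis reduces to a simple test.

**Corollary 3.2** *Let $R_1,R_2\in\mathcal P$ satisfy $R_1\theta=R_2\theta=0$, and let $M$ be positive definite on $[R_1,R_2]$. If $M(R_1)\theta$ and $M(R_2)\theta$ are linearly independent, then $M/\mu$ is divergent for every $\mu>0$, with regressors of unit length.*

**Proof** The hypotheses do not involve the scale of $M$, so take $\mu=1$. Add a small multiple of $\Pi_\theta$ to each $R_i$ and normalize the traces to one. The hypotheses persist, and both null spaces are now spanned by $\theta$.

Let $\mathcal K$ be the unit sphere, so that $\mathcal C(\mathcal K)$ consists of all trace-one matrices in $\mathcal P$. Independence means $\ell_1\ne\ell_2$. Choose $u$ with $\ell_1(u)\ne\ell_2(u)$, and rotations $O_\nu\to I$ taking the line through $\theta$ to the line through $\theta+u/\nu$. Apply Theorem 3.1 with $R_i^\nu=O_\nu R_iO_\nu'$, and then Lemma 2.1. □

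### 3.2 Diagonal, Tapered and Kronecker Gains

Write $\circ$ for the entrywise product. When $n=pq$, write $S_{(1)}$ and $S_{(2)}$ for the partial traces of $S$. These are the linear maps that send $(K\otimes\Phi)(K\otimes\Phi)'$ to $|\Phi|^2KK'$ and $|K|^2\Phi\Phi'$, for $K\in\mathbb R^p$ and $\Phi\in\mathbb R^q$.

**Corollary 3.3** *The following gain maps are divergent at every step size.*

*(a) $M(S)=\Omega\circ S$, where $n\ge3$ and $\Omega\in\mathcal P$ has unit diagonal and rank at least two.*

*(b) $M(S)=S_{(1)}\otimes S_{(2)}/\operatorname{tr}S$, where $p,q\ge2$.*

Part (a) includes the diagonal, every block diagonal with at least two blocks, and positive semidefinite banded tapers.

**Proof** (a) Take $\theta=(1,\dots,1)'$ and write $\Omega=\sum_s\omega_s\omega_s'$. Suppose $R\in\mathcal P$ has null space spanned by $\theta$. If

$$v'(\Omega\circ R)v=\sum_s(\omega_s\circ v)'R(\omega_s\circ v)$$

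vanishes with $v\ne0$, then every $\omega_s\circ v$ is a multiple of $\theta$, and at least one is nonzero. So $v$ has no zero entry and all the $\omega_s$ are proportional. This contradicts the rank assumption. Hence $M(R)>0$.

The matrix $\Omega$ is the Gram matrix of $n\ge3$ unit vectors that are not all equal. Thus $\Omega_{ij}\ne1$ for at least two different pairs $\{i,j\}$. For $R=(e_i-e_j)(e_i-e_j)'$ we have $R\theta=0$ and

$$M(R)\theta=(1-\Omega_{ij})(e_i+e_j).$$

The two pairs give independent vectors. Add a small multiple of $\Pi_\theta$ to both matrices and apply Corollary 3.2.

(b) Take $\theta=\sqrt{2/3}\,e_1\otimes e_1+\sqrt{1/3}\,e_2\otimes e_2$, and for $t\ge0$ let

$$R_t=\Pi_\theta+t(e_1\otimes e_2)(e_1\otimes e_2)'.$$

Then $R_t\theta=0$, and the partial traces are the positive definite matrices

$$\operatorname{diag}(q-\tfrac23+t,\;q-\tfrac13,\;q,\dots),\qquad\operatorname{diag}(p-\tfrac23,\;p-\tfrac13+t,\;p,\dots).$$

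The ratio of the two nonzero entries of $M(R_t)\theta$ is a fixed multiple of $(q-\frac23+t)/(p-\frac13+t)$. This varies with $t$ because $q-p\ne\frac13$. Corollary 3.2 applies. □

## 4 The Structure of Safe Gains

### 4.1 Rigidity

**Theorem 4.1** *Let $n\ge3$ and let $M$ be a gain map.*

*(a) If $M$ is regular, then either $M/\mu$ is divergent for every $\mu>0$, or there is a symmetric $B>0$ such that*

$$M(S)\theta\in\operatorname{span}(B\theta)\qquad\text{whenever }S\in\mathcal P\text{ and }S\theta=0. \tag{4.1}$$

*In particular, every safe regular gain map satisfies (4.1).*

*(b) If $M$ is Lipschitz and satisfies (4.1) with some $B>0$, then $M(S)+c(\operatorname{tr}S)B$ is safe for all $c\ge c_0$. The constant $c_0$ depends only on $M$ and $B$, and convergence also holds under feedback.*

**Proof** (a) Suppose the first alternative fails. By regularity and Corollary 3.2, for each $\theta\ne0$ the nonzero vectors $M(S)\theta$, with $S\ne0$ and $S\theta=0$, all span the same line. Call this line $g[\theta]$. This defines a map $g$ of the projective space of $\mathbb R^n$ into itself. It is continuous, because $g[\theta]=[M(\Pi_\theta)\theta]$.

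Let $W$ be a two-dimensional subspace, and let $S_W$ be the orthogonal projection onto $W^\perp$. Since $n\ge3$, we have $S_W\ne0$. Thus

$$g[\theta]=[M(S_W)\theta]\qquad\text{for all nonzero }\theta\in W,$$

and $M(S_W)$ is invertible. So $g$ maps every projective line bijectively onto a projective line. Any two points lie on a line, so $g$ is injective. Its image is open by invariance of domain and closed by compactness. Hence $g$ is a bijection.

The fundamental theorem of projective geometry [14] states that a bijection of a real projective space of dimension at least two, taking lines onto lines, is induced by an invertible linear map. Let $B$ be such a map for $g$. Then (4.1) holds.

On each plane $W$, the injective linear maps $B$ and $M(S_W)$ agree projectively, so they are proportional there. It follows that $u'Bv=v'Bu$ for all $u,v$, and that $v'Bv\ne0$ for $v\ne0$. Thus $B$ is symmetric and definite. Changing its sign if necessary gives $B>0$.

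(b) We first make (4.1) quantitative. Let $\Sigma\in\mathcal P$ have trace one, let $\theta\ne0$, and set $S=\Pi_\theta\Sigma\Pi_\theta$. Then

$$S\theta=0,\qquad \operatorname{tr}S\le1,\qquad \|\Sigma-S\|\le2|\Sigma\theta|/|\theta|.$$

Also $|\Sigma\theta|^2\le\theta'\Sigma\theta$. By (4.1) and the Lipschitz property,

$$M(\Sigma)\theta=\lambda B\theta+h,\qquad0\le\lambda\le L,\qquad|h|\le L(\theta'\Sigma\theta)^{1/2}. \tag{4.2}$$

This also holds trivially for $\theta=0$. Here $L$ depends only on $M$ and $B$. We enlarge it below, keeping this dependence.

Put $\Sigma_k=S_k/r_k$. Fix $k$, write $\theta$ for $\theta_{k-1}$, and omit the index $k$ from $\Sigma,\varphi,z,r$. Set

$$H=(M(\Sigma)+cB)^{-1},\qquad s=|\varphi|(\theta'\Sigma\theta)^{1/2}.$$

Then $\|H\|\le\|B^{-1}\|/c$ and $\theta_k=\theta-H\varphi(z-w_k)/r$. By (4.2), $\theta=(\lambda+c)HB\theta+Hh$, whence

$$\varphi'HB\theta=\frac{z-\varphi'Hh}{\lambda+c}. \tag{4.3}$$

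Let $U_k=\theta_k'B\theta_k$ and $V_k=\theta_k'\Sigma_k\theta_k$. Let $\Delta$ denote the expected increment given $\mathcal F_{k-1}$, and let $\zeta_k$ denote terms bounded by $C(1+|\theta|^2)/k^2$.

We have $\Delta U_k=-2z\varphi'HB\theta/r+\zeta_k$. For $c\ge L$, (4.3) gives

$$c\,\Delta U_k\le\frac1r\left(-z^2+\frac Lc|z|s\right)+\zeta_k.$$

Next,

$$\Sigma_k-\Sigma_{k-1}=\frac{\varphi\varphi'-|\varphi|^2\Sigma_{k-1}}r=\frac{\varphi\varphi'-|\varphi|^2\Sigma_k}r+O(k^{-2}).$$

Therefore

$$\Delta V_k=\frac{z^2-s^2-2z\varphi'H\Sigma\theta}r+\zeta_k\le\frac1r\left(z^2-s^2+\frac Lc|z|s\right)+\zeta_k.$$

Take $W_k=cU_k+V_k/2$. If $c\ge3L$, then

$$\Delta W_k\le\frac{-z^2-s^2+|z|s}{2r}+\zeta_k\le-\frac{z^2}{4r}+\zeta_k.$$

Lemma 2.2 completes the proof. □

**Remarks:**

1. Condition (4.1) concerns singular matrices, which never occur in the algorithm. They matter because safety covers every $\alpha>0$ in (2.2). Each divergent sequence has its own fixed $\alpha>0$.

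2. The added term in (b) cannot be dropped in general. Take an unstable schedule for $\operatorname{diag}S$ with unit regressors. Its path $\Sigma(\tau)$ is a compact set of positive definite trace-one matrices. Use a smooth cutoff to join $\operatorname{diag}S$ near this path to $(\operatorname{tr}S)I$ near the singular matrices. The resulting map is regular and Lipschitz, satisfies (4.1), and has the same unstable schedule.

### 4.2 Low-Rank Gains

For an important class of gains, an arbitrarily small added term is enough. The argument is the usual Lyapunov argument for least squares. The same one-sided increment property is familiar from the analysis of sketches [5, 15].

**Theorem 4.2** *Let $M_k=\varepsilon r_kB+G_k$, where $\varepsilon>0$ and $B>0$. Suppose $G_0\ge0$ is nonrandom, $G_k$ is $\mathcal F_{k-1}$-measurable, and*

$$0\le G_k\le G_{k-1}+\varphi_k\varphi_k'. \tag{4.4}$$

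*Then $\theta_k\to0$ a.s. under (2.2). In particular, for every $n\times p$ matrix $V$ and every $\varepsilon>0$, the Nyström gain*

$$M(S)=\varepsilon(\operatorname{tr}S)I+SV\left(V'SV+\varepsilon(\operatorname{tr}S)I\right)^{-1}V'S \tag{4.5}$$

*is regular and safe.*

**Proof** Put $W_k=\theta_k'M_k\theta_k/r_k$. Since $G_k\le G_0+S_k$, this is comparable to $|\theta_k|^2$. By (2.1),

$$\theta_k'M_k\theta_k=\theta_{k-1}'M_k\theta_{k-1}-2z_k(z_k-w_k)+(z_k-w_k)^2\varphi_k'M_k^{-1}\varphi_k.$$

From (4.4) and $r_k\ge r_{k-1}$,

$$\theta_{k-1}'M_k\theta_{k-1}/r_k\le W_{k-1}+z_k^2/r_k.$$

As $\|M_k^{-1}\|\le C/k$, inequality (2.4) follows and Lemma 2.2 applies.

If $G(S)$ is the second term of (4.5), then

$$v'(S-G(S))v=\min_a\left\{(v-Va)'S(v-Va)+\varepsilon(\operatorname{tr}S)|a|^2\right\}.$$

The right side is nondecreasing in $S$. Hence $G_k=G(S_k)$ satisfies (4.4). Continuity, homogeneity and regularity of (4.5), with $M(0)=0$, are immediate. □

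**Remarks:**

1. The gain (4.5) is a regularized form of the Nyström approximation [16]. It stores only $S_kV$ and $r_k$. By the matrix inversion lemma, a step costs $O(np^2)$ operations for $p\le n$.

2. The frequent directions sketch [15] adds $\varphi_k\varphi_k'$ and then shrinks eigenvalues. It therefore satisfies (4.4) as well.

### 4.3 What Must Be Stored

Say that $M$ is *computed from the statistics* $A_1,\dots,A_r$, which are symmetric matrices, if $M(S)$ is a function of the numbers $\operatorname{tr}(A_iS)$. That function may be nonlinear. The discarded directions form the space

$$\mathcal N=\{Z=Z':\operatorname{tr}(A_iZ)=0\text{ for all }i\}.$$

Let $\mathcal E\subset\mathbb R^n$ be the span of the ranges of the rank-two matrices in $\mathcal N$.

**Theorem 4.3** *Let $n\ge3$, and let $M$ be a safe regular gain map computed from statistics with $\dim\mathcal N\ge2$. Let $B$ be as in (4.1), and let the columns of $V$ be a basis of $\mathcal E^\perp$. Then for every $S>0$ there are a scalar $\rho(S)$ and a symmetric matrix $D(S)$ such that*

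$$M(S)=\rho(S)B+SV\,D(S)\,V'S.$$

*In particular, $M$ is a gradient gain if $\mathcal E=\mathbb R^n$.*

**Proof** If $Z\in\mathcal N\cap\mathcal P$, then $M(Z)=M(0)=0$, so $Z=0$ by regularity. Fix $S>0$. The convex set $\mathcal S=(S+\mathcal N)\cap\mathcal P$ is therefore compact. The map $M$ is constant on it, so $0\notin\mathcal S$. Its relative boundary $\partial\mathcal S$ consists of its singular matrices, and is connected because $\dim\mathcal N\ge2$.

Let $R\in\partial\mathcal S$. By (4.1), every nonzero vector of $\ker R$ is an eigenvector of the single matrix $B^{-1}M(S)$. Hence $\ker R$ lies in one eigenspace.

For each eigenspace, the set of $R\in\partial\mathcal S$ whose null space meets it nontrivially is closed. These finitely many sets are disjoint and cover $\partial\mathcal S$. By connectedness, one eigenspace contains all the null spaces. Call its eigenvalue $\rho(S)$.

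Now let $Z\in\mathcal N$ have rank two. It is indefinite, so $S^{-1}Z$ has exactly two nonzero eigenvalues $\mu_-<0<\mu_+$. Their eigenvectors span $S^{-1}\operatorname{range}Z$. The matrices $S-Z/\mu_\pm$ lie in $\partial\mathcal S$ and annihilate the respective eigenvectors.

Thus the symmetric matrix $M(S)-\rho(S)B$ vanishes on $S^{-1}\mathcal E$. Its range lies in $(S^{-1}\mathcal E)^\perp=S\mathcal E^\perp$, which gives the stated form. If $\mathcal E=\mathbb R^n$, the identity $M(S)=\rho(S)B$ extends to $\mathcal P$ by continuity. □

**Corollary 4.4** *Let $n\ge3$, and consider safe regular gain maps that are not gradient gains.*

*(a) The least number of linear statistics from which such a map can be computed is exactly $n+1$.*

*(b) Such a map can be computed from a symmetric pattern of entries of $S$ containing the diagonal if and only if the pattern contains a complete row.*

*(c) No such map can be computed from $S_{(1)}$ and $S_{(2)}$ when $p,q\ge2$.*

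**Proof** (a) With $V=e_1$, the gain (4.5) uses the $n+1$ numbers $Se_1$ and $\operatorname{tr}S$. It is not a gradient gain, because its leading eigenvector $Se_1$ changes direction with $S$.

Conversely, let a safe regular $M$ be computed from $A_1,\dots,A_n$, some of which may be zero. Then $\dim\mathcal N\ge n(n-1)/2\ge3$. Since $\mathcal N\cap\mathcal P=\{0\}$, separation of $\mathcal N$ from the trace-one matrices in $\mathcal P$ gives a positive definite matrix in the span of the $A_i$. We may take it to be $A_1$.

The matrix $A_1^{-1}A_2$ has a real basis of eigenvectors. For each such eigenvector $u$, the $n$ vectors $A_iu$ are linearly dependent, so some $v\ne0$ is orthogonal to all of them. Then $uv'+vu'\in\mathcal N$. This nonzero matrix cannot be semidefinite, so it has rank two, and its range contains $u$. Hence $\mathcal E=\mathbb R^n$, and $M$ is a gradient gain.

(b) If row $i$ is stored, use (4.5) with $V=e_i$. If no row is complete, every index $i$ belongs to an omitted pair $\{i,j\}$, and $e_ie_j'+e_je_i'\in\mathcal N$. There are at least two omitted pairs, since $n\ge3$. So $\dim\mathcal N\ge2$ and $\mathcal E=\mathbb R^n$.

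(c) The partial traces do not involve any entry whose row and column differ in both tensor indices. Every row has such an entry, so (b) applies. □

## 5 Interpolation Functions in Diagonalized Least Squares

### 5.1 Divergence along Slow Trajectories

In functional learning the regressors are confined to the image of $K=(K_1,\dots,K_n)'$. One might hope that narrow interpolation functions, or slow motion of $x_k$, would exclude the cycle. Neither does.

Let $\Gamma\subset\mathbb R^d$ be a closed cube, and take $\Phi_k=1$ in (1.1), so that $\varphi_k=K(x_k)$.

**Theorem 5.1** *Let $K_1,\dots,K_n$, with $n\ge3$, be real analytic in a neighbourhood of $\Gamma$ and linearly independent on $\Gamma$. Let $M(S)=\operatorname{diag}S/\mu$ with $\mu>0$, and let $\varepsilon>0$. Then there are $\delta>0$ and a nonrandom trajectory in $\Gamma$ such that $|x_{k+1}-x_k|\le\varepsilon$, the sequence $K(x_k)$ is persistently exciting, and for all $Q,\hat Q_0,S_0$,*

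$$k^{-\delta}\sup_{x\in\Gamma}\left|K(x)'\hat Q_k-\Theta(x)\right|\to\infty\qquad\text{a.s.}$$

**Proof** Choose $\xi_1,\dots,\xi_{n-1}\in\Gamma$ so that the vectors $\psi_j=K(\xi_j)$ have the following properties:

- all their entries are nonzero;
- all maximal minors of $[\psi_1\ \cdots\ \psi_{n-1}]$ are nonzero;
- $K_1(\xi_1)K_2(\xi_2)\pm K_2(\xi_1)K_1(\xi_2)\ne0$ for both signs.

Each condition excludes the zeros of an analytic function on $\Gamma^{n-1}$. By linear independence none of these functions vanishes identically, so the choice is possible.

Let $\theta\ne0$ be orthogonal to all the $\psi_j$. Its entries are proportional to the signed minors, and so are nonzero. The vectors

$$\operatorname{diag}(\psi_1\psi_1')\theta,\qquad\operatorname{diag}(\psi_2\psi_2')\theta$$

are independent, as the third condition shows on their first two entries.

Let $R_1$ and $R_2$ be convex combinations of all the $\psi_j\psi_j'$, with strictly positive weights, close to $\psi_1\psi_1'$ and $\psi_2\psi_2'$ respectively. Both have null space spanned by $\theta$. The map $M$ is positive definite on $[R_1,R_2]$, and $\ell_1\ne\ell_2$.

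Let $u_1,\dots,u_{n-1}$ be the basis of $\theta^\perp$ dual to the $\psi_j$. Since $\ell_1(\theta)=\ell_2(\theta)$, we have $\ell_1(u_j)\ne\ell_2(u_j)$ for some $j$. The analytic function $K(\cdot)'\theta$ is not identically zero. So there are points $\xi^\nu\to\xi_j$ in $\Gamma$ at which it does not vanish. Put

$$\theta^\nu=\theta+t_\nu u_j,\qquad t_\nu=-\frac{K(\xi^\nu)'\theta}{K(\xi^\nu)'u_j}.$$

Then $0\ne t_\nu\to0$, and along a subsequence $t_\nu$ has constant sign. The vector $\theta^\nu$ is orthogonal to $K(\xi^\nu)$ and to every $\psi_l$ with $l\ne j$.

Form $R_i^\nu$ from $R_i$ by replacing $\psi_j$ with $K(\xi^\nu)$. Theorem 3.1, with $u=\pm u_j$, gives an unstable schedule with values in $\mathcal C(K(\Gamma))$.

It remains to make the trajectory slow. Approximate the values of the schedule by averages over lists of points, all of the same length. Turn each list into a closed tour from a common base point, moving in steps of at most $\varepsilon$ and pausing for $L$ steps at each listed point. Equalize the tour lengths by pauses at the base point.

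The travelling and padding steps are bounded in number independently of $L$. Thus the average of $KK'$ over each tour approaches the list average as $L\to\infty$. For large $L$ the schedule remains unstable, and we use the tours as the lists in Lemma 2.1.

Finally, linear independence gives $\sup_x|K(x)'\theta_k|\ge|\theta_k|/C$. Halving the exponent in Lemma 2.1 proves the assertion. □

**Remarks:**

1. The theorem covers Gaussians with distinct centres and any common width. It also covers the shifted logistic bisigmoids of [1] on an interval.

2. The function $\Theta$ is exactly reconstructable, and full least squares converges on the same data. The divergence is due to the diagonalization alone.

3. For $\Phi_k\in\mathbb R^m$, hold $x_k$ fixed for $m$ steps while $\Phi_k$ runs through the unit vectors. This is the kind of time scale separation used in [1]. The diagonal algorithm splits into $m$ copies of the scalar case, each of which diverges.

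### 5.2 A Worked Example

Theorem 3.1 does not require analyticity, and the cycle is easiest to see for triangular interpolation functions. Let

$$\Gamma=[0,2],\qquad K_i(x)=\max\{0,\,1-|x-i+1|\},\quad i=1,2,3.$$

The error $\theta=(1,-1,1)'$ gives a function that vanishes at $x=1/2$ and $x=3/2$. If fractions $p$ and $1-p$ of the samples are taken at these points, the diagonal of the average Gram matrix is

$$\tfrac14\operatorname{diag}(p,\,1,\,1-p).$$

The corresponding functional satisfies $\ell(e_1)=p/2$. Moving the left point to $(1+\delta)/(2+\delta)$ changes the null vector to $\theta+\delta e_1$.

For $0<p<q<1$, the cycle is as follows.

1. Move the left point slightly to the right.
2. Raise its share of the samples from $p$ to $q$.
3. Move it back.
4. Lower its share to $p$.

By (3.2), in the limit of long phases the error is multiplied by

$$1+\tfrac12(q-p)\delta+o(\delta).$$

In the first phase the left coefficient has been sampled little, so it moves easily and its error grows. By the third phase it has been sampled heavily and resists moving back. More of the correction then falls on the other two coefficients, whose errors grow in turn.

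## 6 Conclusion

Persistent excitation does not by itself justify an approximation to least squares. With three or more parameters, a safe regular gain must act as a multiple of one fixed matrix on unexcited directions. For Lipschitz gains this condition is also sufficient, after adding a large enough multiple of that matrix scaled by $\operatorname{tr}S$. Low-rank approximations with a trace term converge, while diagonal, block diagonal, tapered and Kronecker approximations can diverge. In particular, the convergence theorem of [1] does not extend to its diagonalized algorithm for any independent analytic family of three or more interpolation functions.

The negative results are worst-case statements about nonstationary inputs, and do not conflict with good behaviour on stationary data. We have not determined how well conditioned the excitation must be to protect a given divergent gain, or the smallest $c_0$ in Theorem 4.1. The case $n=2$, a full description of nonregular gains, and gains that depend on the residuals also lie outside the present results.
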